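# A Conditional Descent Method without Multiplier Bounds for Semilinear Parabolic Relaxed Control Problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Conditional descent method, Exact penalty, Normality, Relaxed controls, Semilinear parabolic equations, State constraints

**2020 AMS:** 49M05, 49M25, 49K20, 90C31

## Abstract

Relaxed optimal control problems are considered for a semilinear parabolic equation with finitely many state constraints of integral type. The data are continuously differentiable in the state and satisfy a one-sided bound, together with growth conditions unless the mesh is fixed. A penalized conditional descent method is proposed which treats a family of right-hand sides of the constraints and remembers earlier iterates. No constraint qualification and no bound on the multipliers is assumed. For every right-hand side at which the method reaches an admissible control, for instance by starting from one, all accumulation points are admissible and extremal. For almost every such right-hand side, all of them are normal if the constraints are inequalities, and those of least cost are normal if there is exactly one equality. With at most one equality, all optimal controls are also normal for almost every right-hand side. A semi-discrete example with two equalities has admissible controls, but no normal one, for almost every right-hand side in a square.

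## 1. Introduction

Nonconvex optimal control problems often have no solution among ordinary controls, and the usual remedy is relaxation (Warga [2], Roubíček [3]). Relaxed controls form a compact convex set, on which descent methods can be run directly ([4], [5]). For semilinear parabolic equations with integral state constraints, penalized conditional descent methods were developed by Chryssoverghi et al. in [6] and [7]. Kokkinis [1, Theorem 5.1] proves, on a fixed mesh, that the accumulation points of such a method are admissible and extremal, *provided that the multipliers generated by the penalties remain bounded*. The limit is then even normal, which means that the multiplier of the cost is positive. This proviso concerns the run of the algorithm, and it can fail for a whole interval of right-hand sides (Example 7.1).

Three ways around such a hypothesis are known in mathematical programming. One may settle for Fritz John conditions, in which the multiplier of the cost may vanish (Cartis et al. [8], Jia and Grimmer [9], Li and Milz [10]). One may perturb the right-hand sides and use a Sard theorem (Spingarn and Rockafellar [11], Bolte et al. [12]), but Sard's theorem fails here even after discretization in space. Finally, Clarke [13] showed that problems with inequality constraints only are calm, hence normal, for almost every right-hand side. This concerns minimizers, which a descent method need not find. With equality constraints, calmness holds on a dense set (Burke [14]), but it can fail almost everywhere already for one equality (Example 7.3).

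In this paper the hypothesis on the multipliers is removed for a modified method. The method uses an exact penalty, runs over a grid of right-hand sides, and restarts each descent from the best control found so far. It is based on state and adjoint equations, minimization of Hamiltonians and line searches. The mesh may be fixed, under assumptions implied by those of [1]. Under growth and approximation conditions it may also be refined during the run, and the conclusions then concern the continuous problem. The main result is Theorem 6.3.

The points which, to our knowledge, are new are the following.

(i) With at most one equality constraint, all optimal controls are normal for almost every right-hand side. This extends the normality conclusion of [13] to a case where calmness is not available.

(ii) In the same case the descent method yields normal extremals for almost every right-hand side that it reaches. With inequalities only, every accumulation point is normal. With one equality, every accumulation point of least cost is normal.

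(iii) Under our assumptions the bound of one equality is sharp, for any method.

Several ingredients are borrowed. The use of a monotone value function is due to Clarke [13] and is close to Struwe's monotonicity trick [15]. Lemma 5.2 is a case of the Denjoy–Young–Saks theorem [16]. Exact penalties were used for control problems by Mayne and Polak [17]. Restarting from a feasible point appears in [18], and lists of stored points in front descent methods [19]. Our rule for selecting the penalty imitates the finite injury method of computability theory. The examples adapt constructions of Kupka [20] and Kaufman [21].

Sections 2 and 3 set up the continuous and semi-discrete problems, and section 4 treats the passage to the limit. Normality is studied in section 5. The method and the main theorem are in section 6, and three examples are in section 7.

## 2. The continuous optimal control problems

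Let $\Omega\subset\mathbb R^d$ be a bounded domain, $Q:=\Omega\times(0,T)$, and let $U\subset\mathbb R$ be compact. The state equation is
$$y_t-\sum_{i,j}\partial_i(a_{ij}\partial_jy)+a_0\cdot\nabla y=F(x,t,y,u)\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y^0 .$$
In the notation of [1], $F=f-b$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_1$ for the norm of $V:=H^1_0(\Omega)$. We set
$$\hat a(t,y,v):=\sum_{i,j}(a_{ij}\partial_jy,\partial_iv),\qquad a(t,y,v):=\hat a(t,y,v)+(a_0\cdot\nabla y,v).$$

The set $R$ of relaxed controls consists of the weakly measurable maps from $Q$ to the probability measures on $U$, with the weak* topology of $L^1(Q;C(U))^*$. It is convex, compact and metrizable [2]. We write $\psi(r)$ for $\int_U\psi(u)\,r(x,t)(du)$, also when $r$ is a difference of controls, and we usually omit $(x,t)$. The state $y=y_r$ solves
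$$\langle y_t,v\rangle+a(t,y,v)=(F(y,r),v)\quad\forall v\in V,\qquad y(0)=y^0. \tag{2.1}$$
The functionals are
$$J_m(r):=\int_Qg_m(x,t,y,\nabla y,r)\,dxdt,\quad m=0,\dots,q,\qquad J:=(J_1,\dots,J_q).$$
Let $q\ge1$ and $0\le q_1\le q$. For a right-hand side $p\in\mathbb R^q$, problem $P(p)$ is to minimize $J_0$ on $R$ subject to
$$J_m(r)=p_m\quad(1\le m\le q_1),\qquad J_m(r)\le p_m\quad(q_1<m\le q).$$
Controls satisfying these constraints are called *admissible*. The following assumptions are used, with a constant $L\ge0$.

**(H1)** $d\le3$, $y^0\in L^2(\Omega)$, the coefficients $a_{ij}$ and $a_0$ are bounded and measurable, and $(a_{ij})$ is uniformly elliptic.

**(H2)** $F,F_y$ are continuous on $\bar Q\times\mathbb R\times U$, and $F_y\le L$. The functions $g_m(x,t,y,\bar y,u)$, $g_{my}$, $g_{m\bar y}$ are continuous on $\bar Q\times\mathbb R^{d+1}\times U$.

**(H3)** $|F_y|\le L(1+|y|)$ and $|g_{my}|+|g_{m\bar y}|\le L(1+|y|+|\bar y|)$.

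Put
$$Y:=L^\infty(0,T;L^2(\Omega))\cap L^2(0,T;V),\qquad X:=L^2(0,T;V)\cap L^3(Q).$$
The Gagliardo–Nirenberg inequality gives $Y\subset L^{10/3}(Q)$, so $Y\subset X$ continuously. Solutions are sought with $y\in X$ and $y_t\in X^*=L^2(0,T;V^*)+L^{3/2}(Q)$. Such functions belong to $C([0,T];L^2(\Omega))$ and satisfy the formula of integration by parts in time [22, Ch. II]. States and directional derivatives $DJ_m$ are constructed in sections 3 and 4.

Let $\Lambda:=\{\lambda\in\mathbb R^q:\lambda_m\ge0\text{ for }m>q_1\}$ and $|\lambda|:=\sum|\lambda_m|$. A control $r$ is *extremal* if there are $\lambda_0\ge0$ and $\lambda\in\Lambda$, not both zero, with
$$\lambda_0DJ_0(r,r'-r)+\lambda\cdot DJ(r,r'-r)\ge0\quad\forall r'\in R, \tag{2.2}$$
$$\lambda_m(J_m(r)-p_m)=0,\quad m>q_1. \tag{2.3}$$
It is *normal* if one can take $\lambda_0>0$.

**Lemma 2.1.** *Let $1\le\alpha,\beta<\infty$, and let $\psi$ be continuous on $\bar Q\times\mathbb R^N\times U$ with $|\psi(\xi,u)|\le C(1+|\xi|^{\alpha/\beta})$. If $\xi_k\to\xi$ in $L^\alpha(Q)^N$ and $r_k\to r$, then $\psi(\xi_k,r_k)\rightharpoonup\psi(\xi,r)$ in $L^\beta(Q)$.*

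*Proof.* Dominated convergence along subsequences shows that $\max_u|\psi(\xi_k,u)-\psi(\xi,u)|\to0$ in $L^\beta(Q)$. For $\zeta\in L^{\beta'}(Q)$, the function $\zeta\psi(\xi,\cdot)$ is in $L^1(Q;C(U))$. Hence $\int_Q\zeta\psi(\xi,r_k)\to\int_Q\zeta\psi(\xi,r)$. □

## 3. The semi-discrete optimal control problems

For $n\in\mathbb N$, let $V^n\subset V$ be a finite-dimensional space of Lipschitz functions, such as continuous piecewise affine finite elements, and let $y_0^n\in V^n$. Let $R^n$ be the compact convex set of relaxed controls that are independent of $x$ on each of finitely many disjoint cells $E^n_i\subset\Omega$. The discrete state has values in $V^n$, starts at $y^n_0$, and satisfies (2.1) for $v\in V^n$. It defines functionals $J^n_m$ and a problem on $R^n$, with the same notions of extremality and normality. This is the problem $DROCP_b$ of [1], with $p_m=\varepsilon_m^n$. The index $n=\infty$ denotes the continuous problem.

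A *mesh sequence* $(n_k)$ is either constant, possibly equal to $\infty$, or a nondecreasing sequence of integers tending to $\infty$. Its limit is denoted by $\nu$. In the second case we assume:

**(H4)** $R^n\subset R^{n+1}$, the union of the $R^n$ is dense in $R$, every $v\in V$ is a limit in $V$ of elements $v^n\in V^n$, and $y_0^n\to y^0$ in $L^2(\Omega)$.

The conditions on $R^n$ hold for nested partitions of $\Omega$ with diameters tending to zero, as one sees by averaging over cells. In sections 3–6 we assume (H1)–(H3); see Remark 3.4 for fixed meshes.

**Lemma 3.1.** *Let $n\le\infty$, $h\in X^*$, and $B\in L^3(Q)$ with $B\le L$. Let $w_0\in V^n$, or $w_0\in L^2(\Omega)$ if $n=\infty$. The problem*
$$\langle w_t,v\rangle+a(t,w,v)=(Bw,v)+\langle h,v\rangle\quad\forall v\in V^n,\qquad w(0)=w_0, \tag{3.1}$$
*has a unique solution with values in $V^n$, and $\|w\|_Y\le C(\|w_0\|+\|h\|_{X^*})$. The constant is independent of $n$ and depends on $B$ only through $L$. The same holds with $a(t,v,w)$ in place of $a(t,w,v)$.*

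*Proof.* Take $v=w(t)$. Ellipticity, $B\le L$ and Gronwall's inequality give
$$\|w\|_Y^2\le C(\|w_0\|^2+\|h\|_{X^*}\|w\|_X).$$
Since $Y\subset X$, the estimate and uniqueness follow. For finite $n$, (3.1) is a linear differential system with integrable coefficients. For $n=\infty$, take a weak limit in $X$ of Galerkin solutions, using that $w\mapsto Bw$ is bounded from $L^3(Q)$ to $L^{3/2}(Q)$. □

**Lemma 3.2.** *Let $(n_k)$ be a mesh sequence, and let $w_k$ solve (3.1) with $n=n_k$, $B=0$ and $h=h_k$. Suppose that $(h_k)$ is bounded in $L^{3/2}(Q)$ and $w_k(0)\to w_0$ in $L^2(\Omega)$. Then, along a subsequence, $h_k\rightharpoonup h$ and $w_k\to w$ strongly in $X$, where $w$ solves (3.1) with $n=\nu$, $B=0$ and data $h,w_0$.*

*Proof.* The $w_k$ are bounded in $Y$, so we may assume that $h_k\rightharpoonup h$ in $L^{3/2}(Q)$ and $w_k\rightharpoonup w$ in $X$. For $v\in V^\nu$, choose $v_k\in V^{n_k}$ tending to $v$ in $V$. The derivatives of $t\mapsto(w_k(t),v_k)$ are bounded in $L^{3/2}(0,T)$. By Ascoli's theorem and a diagonal argument, we may assume that $w_k(t)\rightharpoonup w(t)$ in $L^2(\Omega)$ for every $t$. Passing to the limit in the integrated equation shows that $w$ solves the limit problem.

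Let $(\chi_j)$ be an orthonormal basis of Dirichlet eigenfunctions. For each $\eta>0$ there is $N$ with
$$\|v\|^2\le\sum_{j\le N}(v,\chi_j)^2+\eta\|v\|_1^2\qquad\forall v\in V.$$
Applied to $w_k(t)-w(t)$, this gives $w_k\to w$ in $L^2(Q)$. The bound in $L^{10/3}(Q)$ then gives convergence in $L^3(Q)$. Therefore the right-hand side of
$$\tfrac12\|w_k(T)\|^2+\int_0^T\hat a(t,w_k,w_k)\,dt=\tfrac12\|w_k(0)\|^2+\int_Q(h_k-a_0\cdot\nabla w_k)w_k\,dxdt$$
converges to that of the same identity for $w$. As $\|w(T)\|\le\liminf\|w_k(T)\|$, we get $\limsup\int\hat a(t,w_k,w_k)\le\int\hat a(t,w,w)$. Weak convergence and ellipticity now give $w_k\to w$ in $L^2(0,T;V)$. □

**Theorem 3.3.** *For $n\le\infty$ and $r\in R^n$ the state exists and is unique. Along a mesh sequence, the states in $Y$ and the values of the functionals are bounded uniformly in the control and the mesh.*

*Proof.* A state solves (3.1) with $B=\int_0^1F_y(\tau y,r)\,d\tau\le L$ and $h=F(0,r)$. This gives the bound on the states, and the bound on the functionals follows from (H3). It also gives global existence for finite $n$. For $n=\infty$, apply Lemma 3.2 to Galerkin approximations $y_k$, with $h_k=F(y_k,r)$, and identify $h$ by Lemma 2.1. The difference of two states solves (3.1) with zero data and some $B\le L$, so it vanishes. □

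Omitting the index $m$, define
$$DJ^n(r,r'-r):=\int_Q\big[g_y(y,\nabla y,r)\,w+g_{\bar y}(y,\nabla y,r)\cdot\nabla w+g(y,\nabla y,r'-r)\big]dxdt, \tag{3.2}$$
where $y$ is the state of $r$, and $w$ solves (3.1) with $B=F_y(y,r)$, $h=F(y,r'-r)$ and $w_0=0$. This expression is affine in $r'$. By Lemma 3.1, the adjoint equation
$$-\langle z_t,v\rangle+a(t,v,z)=(F_yz+g_y,v)+(g_{\bar y},\nabla v)\quad\forall v\in V^n,\qquad z(T)=0,$$
has a unique solution. Integration by parts gives
$$DJ^n(r,r'-r)=\int_QH(y,\nabla y,z,r'-r)\,dxdt,\qquad H:=zF+g .$$
Thus (2.2) is the usual relaxed minimum principle.

**Remark 3.4.** On a fixed finite mesh, (H3) can be dropped. The bound on the states uses only $F_y\le L$ and a bound for $F(\cdot,0,\cdot)$. Since $V^n$ is finite-dimensional, $(y,\nabla y)$ stays in a fixed ball. Compose $F$ and $g_m$, in each state variable, with a bounded smooth function that is the identity on a large interval and has derivative in $[0,1]$. This enforces (H3) without changing the problem. In particular, the setting of [1, Theorem 5.1] is covered, since there $b$ is increasing in $y$ and $f_y$ is bounded.

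## 4. Behavior in the limit

The next theorem contains everything about the equation that is needed later. It is a version of Lemmas 4.2 and 4.4 of [1].

**Theorem 4.1.** *Let $(n_k)$ be a mesh sequence. Let $r_k,r_k'\in R^{n_k}$ with $r_k\to r$ and $r'_k\to r'$, and let $\alpha_k\in(0,1]$ tend to zero. Then $J_m^{n_k}(r_k)\to J_m^\nu(r)$, and both*
$$DJ_m^{n_k}(r_k,r_k'-r_k)\qquad\text{and}\qquad\frac{J_m^{n_k}(r_k+\alpha_k(r_k'-r_k))-J_m^{n_k}(r_k)}{\alpha_k}$$
*converge to $DJ_m^\nu(r,r'-r)$.*

*Proof.* Let $y_k$ be the state of $r_k$. The functions $F(y_k,r_k)$ are bounded in $L^{3/2}(Q)$. Lemmas 3.2 and 2.1 and uniqueness show that $y_k$ converges in $X$ to the state $y$ of $r$. Lemma 2.1 then gives the convergence of the functionals.

The states $\tilde y_k$ of $\tilde r_k:=r_k+\alpha_k(r'_k-r_k)$ also converge to $y$ in $X$. The quotient $w_k:=(\tilde y_k-y_k)/\alpha_k$ solves (3.1) with zero initial value and
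$$B_k=\int_0^1F_y(y_k+\tau(\tilde y_k-y_k),\tilde r_k)\,d\tau,\qquad h_k=F(y_k,r_k'-r_k).$$
By Lemma 2.1, $B_k\rightharpoonup F_y(y,r)$ in $L^3(Q)$ and $h_k\rightharpoonup F(y,r'-r)$ in $L^{3/2}(Q)$. By Lemma 3.1, $(w_k)$ is bounded in $Y$. Lemma 3.2, applied to the right-hand sides $B_kw_k+h_k$, shows that $w_k$ converges in $X$ to the function $w$ of (3.2).

The difference quotient of the functional equals
$$\int_Q\big[G_kw_k+\bar G_k\cdot\nabla w_k+g(y_k,\nabla y_k,r_k'-r_k)\big]dxdt,$$
where $G_k$ and $\bar G_k$ are the averages of $g_y$ and $g_{\bar y}$ formed like $B_k$. These converge weakly in $L^2(Q)$ by Lemma 2.1, so the limit is (3.2). The same argument, with $\tilde y_k=y_k$, $\tilde r_k=r_k$ and $w_k$ the linearized state, treats the derivatives. □

For a constant mesh sequence, the theorem shows that $J_m^n$ and $DJ^n_m$ are continuous. By compactness it also gives, as $\alpha\downarrow0$,
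$$J^n_m(r+\alpha(r'-r))=J^n_m(r)+\alpha DJ^n_m(r,r'-r)+o(\alpha)\quad\text{uniformly in }r,r'\in R^n. \tag{4.1}$$

## 5. Normality for almost every right-hand side

In this section $n\le\infty$ is fixed and omitted. The violation of the constraints is measured by the convex Lipschitz function
$$\varphi_p(\xi):=\max\{0,\ |\xi_m-p_m|\ (m\le q_1),\ \xi_m-p_m\ (m>q_1)\},\qquad\xi\in\mathbb R^q .$$
With $\Lambda_K:=\{\lambda\in\Lambda:|\lambda|\le K\}$ we have $K\varphi_p(\xi)=\max_{\lambda\in\Lambda_K}\lambda\cdot(\xi-p)$. Define the penalized functional, its predicted decrease, and two residuals:
$$\begin{aligned}
P_{K,p}(r)&:=J_0(r)+K\varphi_p(J(r)),\\
\theta_{K,p}(r,r')&:=K\varphi_p(J(r))-DJ_0(r,r'-r)-K\varphi_p\big(J(r)+DJ(r,r'-r)\big),\\
G(r,\lambda)&:=\max_{r'\in R}\big[-DJ_0(r,r'-r)-\lambda\cdot DJ(r,r'-r)\big],\\
\Gamma_{K,p}(r,\lambda)&:=G(r,\lambda)+\big[K\varphi_p(J(r))-\lambda\cdot(J(r)-p)\big].
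\end{aligned}$$
For $\lambda\in\Lambda_K$, both summands of $\Gamma_{K,p}$ are nonnegative.

**Lemma 5.1.** *(a) $\max_{r'\in R}\theta_{K,p}(r,r')=\min_{\lambda\in\Lambda_K}\Gamma_{K,p}(r,\lambda)\ge0$.*

*(b) $P_{K,p}(r+\alpha(r'-r))\le P_{K,p}(r)-\alpha\theta_{K,p}(r,r')+o(\alpha)$, uniformly in $r,r'$.*

*(c) If $r$ is admissible and not normal, the maximum in (a) is positive for every $K$.*

*Proof.* The function
$$(r',\lambda)\mapsto K\varphi_p(J(r))-DJ_0(r,r'-r)-\lambda\cdot\big(J(r)+DJ(r,r'-r)-p\big)$$
is continuous and affine in each argument on the compact convex sets $R$ and $\Lambda_K$. Its minimum in $\lambda$ is $\theta_{K,p}$, and its maximum in $r'$ is $\Gamma_{K,p}$. The minimax theorem gives (a). Part (b) follows from (4.1) and the convexity and Lipschitz continuity of $\varphi_p$.

If $r$ is admissible and $\Gamma_{K,p}(r,\lambda)=0$, then $G(r,\lambda)=0$ and $\lambda\cdot(J(r)-p)=0$. All terms of this scalar product are nonpositive, so (2.2) and (2.3) hold with $\lambda_0=1$. This proves (c). □

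**Lemma 5.2.** *Let $w:\mathbb R\to(-\infty,+\infty]$ be bounded on the set where it is finite. Then the set $S$ of points $s$ with $w(s)<\infty$ and*
$$\lim_{h\downarrow0}\frac{w(s+h)-w(s)}h=-\infty$$
*has measure zero.*

*Proof.* The set $S$ is a countable union of sets
$$S'=\{s\in S\cap I:\ w(t)\le w(s)\text{ for }s<t<s+1/j\},$$
where $I$ is an interval of length less than $1/j$. On $S'$ the function $w$ is bounded and nonincreasing, so it has a bounded nonincreasing extension $\tilde w$ to $\mathbb R$. All but countably many points of $S'$ are limits from the right of points of $S'$. At these points $\tilde w$ has no finite derivative. By Lebesgue's theorem on monotone functions, $S'$ is null. □

Let $\mathcal A\subset R$ be compact. We say that $r\in\mathcal A$ is *tested at $p$* if, for every $K\in\mathbb N$, there is a maximizer $\bar r$ of $\theta_{K,p}(r,\cdot)$ on $R$ such that the segment from $r$ to $\bar r$ lies in $\mathcal A$. Put
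$$\Phi(p):=\min\{J_0(r):r\in\mathcal A\text{ admissible for }P(p)\},\qquad\min\emptyset:=+\infty. \tag{5.1}$$
Let $e_1$ be the first unit vector. Let $e\in\mathbb R^q$ have entries $0$ for $m\le q_1$ and $1$ for $m>q_1$.

**Theorem 5.3.** *Let $q_1\le1$, and let $\mathcal A\subset R$ be compact. There is a null set $N\subset\mathbb R^q$ with the following property. If $p\notin N$, then every control that attains the minimum in (5.1) and is tested at $p$ is normal.*

*Proof.* Put $\iota_p(r):=\max\{0,\ J_m(r)-p_m\ (m>q_1)\}$. Let $\mathcal A(p):=\{r\in\mathcal A:J_1(r)=p_1\}$ if $q_1=1$, and $\mathcal A(p):=\mathcal A$ if $q_1=0$. For $k\in\mathbb N$ define
$$\Phi_k(p):=\min_{r\in\mathcal A(p)}\big[J_0(r)+k\iota_p(r)\big]\le\Phi(p).$$
By compactness, $\Phi$ and $\Phi_k$ are lower semicontinuous.

*The inequalities.* The set
$$N_0:=\{p:\ \Phi(p)<\infty\text{ and }\Phi_k(p)<\Phi(p)\text{ for all }k\}$$
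is Borel, and it is empty if $q=q_1$. Let $q>q_1$. Along a line with direction $e$, the function $\Phi$ is nonincreasing, and bounded where it is finite. So it is differentiable along the line at almost every point where it is finite.

At such a point $p$, differentiability and boundedness give $k$ with $\Phi(p+he)\ge\Phi(p)-kh$ for all $h\ge0$. Every $r\in\mathcal A(p)$ is admissible for the right-hand side $p+\iota_p(r)e$. Hence $J_0(r)\ge\Phi(p)-k\iota_p(r)$, and so $\Phi_k(p)=\Phi(p)$. By Fubini's theorem, $N_0$ is null.

*The equality.* If $q_1=1$, let $N_k^\pm$ be the set of $p$ with $\Phi_k(p)<\infty$ and
$$\lim_{h\downarrow0}\frac{\Phi_k(p\pm he_1)-\Phi_k(p)}{h}=-\infty .$$
The limit condition says that for every $j$ there is $i$ with
$$\sup_{0<h<1/i}\big[\Phi_k(p\pm he_1)+jh\big]\le\Phi_k(p).$$
The supremum is lower semicontinuous in $p$, so $N_k^\pm$ is Borel. By Lemma 5.2 and its mirror image, $N_k^\pm$ meets each line with direction $e_1$ in a null set. Hence it is null. Let $N$ be the union of $N_0$ and, if $q_1=1$, of all the $N_k^\pm$.

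*Conclusion.* Let $p\notin N$, and let $r$ be as in the statement. Choose $k$ with $\Phi_k(p)=\Phi(p)=J_0(r)$, and suppose that $r$ is not normal. Fix an integer $K>k$, take $\bar r$ from the definition of a tested control, and put $r_\alpha:=r+\alpha(\bar r-r)\in\mathcal A$. By Lemma 5.1(b) and (c), there is $\alpha_K>0$ with
$$J_0(r_\alpha)+K\varphi_p(J(r_\alpha))<\Phi_k(p),\qquad0<\alpha\le\alpha_K. \tag{5.2}$$
If $q_1=0$, this contradicts the definition of $\Phi_k$.

Let $q_1=1$, and put $t(\alpha):=J_1(r_\alpha)-p_1$. We have
$$K\varphi_p(J(r_\alpha))\ge k\iota_p(r_\alpha)+(K-k)|t(\alpha)|,$$
and $\iota_p$ does not depend on $p_1$. So (5.2) gives
$$\Phi_k(p+t(\alpha)e_1)\le J_0(r_\alpha)+k\iota_p(r_\alpha)<\Phi_k(p)-(K-k)|t(\alpha)|.$$
In particular, $t(\alpha)\ne0$ for $0<\alpha\le\alpha_K$. Since $t$ is continuous and $t(0)=0$, its values fill an interval on one side of $0$. Thus, for one choice of sign,
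$$\Phi_k(p\pm he_1)<\Phi_k(p)-(K-k)h\qquad\text{for all sufficiently small }h>0.$$
One of the two signs occurs for infinitely many $K$. Then $p\in N_k^+\cup N_k^-$, which is a contradiction. □

If $\mathcal A=R$, every control is tested. This gives the following result.

**Corollary 5.4.** *Let $q_1\le1$. For almost every $p\in\mathbb R^q$, every optimal control of $P(p)$ is normal. This holds for the continuous problem and for each semi-discrete problem.*

## 6. Discrete penalized conditional descent method with memory

Fix a mesh sequence $(n_l)$. A superscript $l$ now refers to the mesh $n_l$. Symbols without a superscript refer to the limit $\nu$, that is, to the fixed discrete problem or to the continuous one.

Choose a compact set $\Pi\subset\mathbb R^q$ of right-hand sides, and finite sets $\Pi^l\subset\Pi$ with $\max_{p\in\Pi}\operatorname{dist}(p,\Pi^l)\to0$. Choose positive numbers $\beta^l\to0$, parameters $\rho,\sigma\in(0,1)$, and initial controls $r_0,r_1\in R^{n_1}$, which may coincide.

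A *direction pair* for $(K,p,r)$ at stage $l$ is a pair $(\bar r,\lambda)\in R^l\times\Lambda_K$ with
$$\Gamma^l_{K,p}(r,\lambda)-\theta^l_{K,p}(r,\bar r)\le\beta^l .$$
Such pairs exist by Lemma 5.1(a). Once the state and the $q+1$ adjoints of $r$ are known, finding one is a convex problem in $\lambda\in\mathbb R^q$. Its objective is evaluated by minimizing a Hamiltonian, without solving further equations.

**Algorithm**

*Step 1.* Set $l=1$ and $\mathcal M=\emptyset$.

*Step 2.* Add the controls $r_0+\frac jl(r_1-r_0)$, $j=0,\dots,l$, to $\mathcal M$. Perform Steps 3–6 for each $(K,p)\in\{1,\dots,l\}\times\Pi^l$ in turn. Then increase $l$ by one and repeat Step 2.

*Step 3.* Let $r$ be an element of $\mathcal M$ with the least value of $P^l_{K,p}$.

*Step 4.* Find a direction pair $(\bar r,\lambda)$ for $(K,p,r)$, and set $\delta:=\theta^l_{K,p}(r,\bar r)$. If $\delta\le\beta^l$, go to Step 6.

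*Step 5.* Find the least integer $i\ge0$ with
$$P^l_{K,p}(r+\sigma^i(\bar r-r))\le P^l_{K,p}(r)-\rho\sigma^i\delta .$$
Replace $r$ by $r+\sigma^i(\bar r-r)$ and go to Step 4.

*Step 6.* Set $r^l_{K,p}:=r$ and $\lambda^l_{K,p}:=\lambda$. For each $K'=1,\dots,l$, find a direction pair $(\bar r',\lambda')$ for $(K',p,r)$, and add the controls $r+\frac jl(\bar r'-r)$, $j=0,\dots,l$, to $\mathcal M$.

**Output for a given $p\in\Pi$.** Let $p^l$ be a point of $\Pi^l$ nearest to $p$, and put $\pi^l_K:=P^l_{K,p^l}(r^l_{K,p^l})$. Keep reference values $\hat\pi_K$, initially $+\infty$. After stage $l$, let $K^l$ be the least $K\le l$ with
$$\pi^l_K<\hat\pi_K-1/K .$$
The index $K=l$ always qualifies. Replace $\hat\pi_{K^l}$ by $\pi^l_{K^l}$, and set
$$r^l:=r^l_{K^l,p^l},\qquad\lambda^l:=\lambda^l_{K^l,p^l}.$$
Thus a small penalty is used again whenever its value has improved appreciably.

Let $\mathcal A$ be the closure of the set of all controls ever stored in $\mathcal M$, and let $\Phi$ be given by (5.1). The output rule does not affect $\mathcal M$, so $\mathcal A$ *is the same for all $p\in\Pi$*.

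We say that $p$ is *reached* if $\Phi(p)<\infty$. This holds whenever the segment from $r_0$ to $r_1$ contains an admissible control. For example:

- If $q_1=0$, every $p$ with $p_m\ge J_m(r_0)$ for all $m$ is reached.
- If $q_1=1$, then $p$ is reached when $p_1$ lies between $J_1(r_0)$ and $J_1(r_1)$ and the inequalities hold on the segment.

**Lemma 6.1.** *Every stage ends after finitely many steps.*

*Proof.* Fix $l,K,p$. By Lemma 5.1(b), there is $\alpha_0\in(0,1]$ such that the test of Step 5 holds whenever $\delta>\beta^l$ and $\sigma^i\le\alpha_0$. Each execution of Step 5 therefore lowers $P^l_{K,p}$ by at least $\rho\sigma\alpha_0\beta^l$. This functional is bounded below. □

Steps 3 and 5 give, for $K\le l$,
$$\pi_K^l\le P^l_{K,p^l}(\tilde r)\qquad\text{for every }\tilde r\text{ stored before stage }l. \tag{6.1}$$

**Lemma 6.2.** *For every $p\in\Pi$ we have $K^l\to\infty$ and $\liminf_lJ_0^l(r^l)\le\Phi(p)$.*

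*Proof.* The numbers $\pi^l_K$ are bounded below by Theorem 3.3. After its first selection, each selection of $K$ lowers $\hat\pi_K$ by more than $1/K$. So each $K$ is selected finitely often, and $K^l\to\infty$.

Let $\Phi(p)<\infty$ and fix $K$. By (6.1) and Theorem 4.1, $\limsup_l\pi^l_K\le P_{K,p}(\tilde r)$ for every stored $\tilde r$. By continuity this holds for every $\tilde r\in\mathcal A$. Hence $\limsup_l\pi^l_K\le\Phi(p)$.

For large $l$ we have $K^l>K$, so $\pi^l_K\ge\hat\pi_K-1/K$, where $\hat\pi_K$ has its final value. This value is therefore finite and at most $\Phi(p)+1/K$. So $K$ has been selected, for the last time at some stage $l_K\ge K$, and
$$J_0^{l_K}(r^{l_K})\le\pi_K^{l_K}=\hat\pi_K\le\Phi(p)+1/K .$$
Now let $K\to\infty$. □

We come to the main result. Accumulation points exist because $R$ is compact.

**Theorem 6.3.** *Suppose either that the mesh is fixed and finite and (H1)–(H2) hold, or that $n_l\to\infty$ and (H1)–(H4) hold. In the first case the conclusions refer to the discrete problem, and in the second to the continuous problem.*

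*(i) Let $q_1$ be arbitrary and $p\in\Pi$. If $p$ is reached, every accumulation point of $(r^l)$ is admissible and extremal. If $p$ is not reached, every accumulation point $r$ is stationary for the violation: there is $\lambda\in\Lambda$ with $|\lambda|=1$,*
$$\lambda\cdot(J(r)-p)=\varphi_p(J(r))>0,\qquad\lambda\cdot DJ(r,r'-r)\ge0\quad\forall r'\in R .$$
*If $(\lambda^l)$ is bounded along a subsequence on which $r^l\to r$, then $r$ is admissible and normal.*

*(ii) Let $q_1=1$. For almost every reached $p\in\Pi$, accumulation points of least cost exist, and each of them is admissible and normal.*

*(iii) Let $q_1=0$. For almost every reached $p\in\Pi$, the costs $J_0^l(r^l)$ converge, and every accumulation point is admissible and normal.*

*Proof.* Let $r^l\to r$ along a subsequence. The controls $r^l$ are stored in Step 6, so $r\in\mathcal A$.

(i) Put $\varphi^l:=\varphi_{p^l}(J^l(r^l))$. Dividing (6.1) by $K^l$ and using Theorem 3.3, we get
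$$\varphi^l\le\varphi_{p^l}(J^l(\tilde r))+C/K^l$$
for every stored $\tilde r$ and large $l$. By Theorem 4.1 and Lemma 6.2, $r$ minimizes $\varphi_p(J(\cdot))$ on $\mathcal A$. So $r$ is admissible exactly when $p$ is reached.

The stopping test of Step 4 gives $\Gamma^l_{K^l,p^l}(r^l,\lambda^l)\le2\beta^l$. Since
$$\lambda^l\cdot(J^l(r^l)-p^l)\le|\lambda^l|\varphi^l\le K^l\varphi^l,$$
each of the three nonnegative numbers
$$G^l(r^l,\lambda^l),\qquad|\lambda^l|\varphi^l-\lambda^l\cdot(J^l(r^l)-p^l),\qquad(K^l-|\lambda^l|)\varphi^l \tag{6.2}$$
is at most $2\beta^l$. Pass to a subsequence on which $(1,\lambda^l)/(1+|\lambda^l|)\to(\lambda_0,\lambda)$. Then $\lambda_0+|\lambda|=1$.

Divide the first two numbers in (6.2) by $1+|\lambda^l|$ and use Theorem 4.1. The first gives (2.2) for all $r'\in\bigcup_lR^l$, hence for all $r'\in R$ by density. The second gives
$$\lambda\cdot(J(r)-p)=|\lambda|\,\varphi_p(J(r)).$$
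If $r$ is admissible, this implies (2.3). If not, the third number in (6.2) shows that $K^l-|\lambda^l|\to0$. Then $|\lambda^l|\to\infty$ and $\lambda_0=0$, which is the asserted stationarity. Bounded multipliers exclude this case and give $\lambda_0>0$.

(ii) We first show that $r$ is tested at $p$. Fix $K'$, and let $\bar r^l$ be the direction found for $(K',p^l,r^l)$ in Step 6. We may assume that $\bar r^l\to\bar r$. For $r'\in\bigcup_lR^l$ and large $l$, Lemma 5.1(a) gives
$$\theta^l_{K',p^l}(r^l,\bar r^l)\ge\theta^l_{K',p^l}(r^l,r')-\beta^l .$$
By Theorem 4.1 and density, $\bar r$ maximizes $\theta_{K',p}(r,\cdot)$ on $R$. Every point of the segment from $r$ to $\bar r$ is a limit of stored controls $r^l+\frac jl(\bar r^l-r^l)$, so the segment lies in $\mathcal A$.

Now let $p$ be reached. Every accumulation point is an admissible element of $\mathcal A$, so its cost is at least $\Phi(p)$. By Lemma 6.2 and compactness, some accumulation point has cost $\Phi(p)$. Thus the accumulation points of least cost attain the minimum in (5.1), and they are tested at $p$. They are normal if $p$ lies outside the null set of Theorem 5.3. This argument is also valid for $q_1=0$.

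(iii) Consider the set of $p$ with
$$\Phi(p)<\lim_{j\to\infty}\Phi(p-e/j).$$
It is Borel. By monotonicity it meets every line with direction $e$ in a countable set, so it is null. Let $p$ be reached and outside this set, and let $\eta>0$.

For large $j$ there is an element of $\mathcal A$ that is admissible for $p-e/j$ and has cost less than $\Phi(p)+\eta$. By continuity, some stored control $\tilde r$ satisfies $J_0(\tilde r)<\Phi(p)+\eta$ and $J_m(\tilde r)<p_m$ for all $m\ge1$. For large $l$ its penalty term vanishes, so (6.1) gives $J_0^l(r^l)\le J_0^l(\tilde r)$.

Hence $\limsup J^l_0(r^l)\le\Phi(p)$, and every accumulation point has cost $\Phi(p)$. The costs therefore converge, and the argument of (ii) applies to every accumulation point. □

**Remark 6.4.** For part (i) one may take $\Pi=\{p\}$. For parts (ii) and (iii), the grid need never have more than two dimensions. Indeed, each of the exceptional sets above is Borel, and is null on every line with direction $e$ or on every line with direction $e_1$. If $q>q_1=1$, the theorem therefore holds for a rectangle $\Pi$ in any plane parallel to $e_1$ and $e$, with planar measure. If $q_1=0$, it holds for a segment parallel to $e$, with linear measure. Further equalities can be included by relaxing them to pairs of inequalities.

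## 7. Examples

The examples are posed on a fixed mesh, which is the setting of [1, Theorem 5.1]. In all of them $T=1$, $U=\{-1,1\}$, $y^0=0$, and the elliptic operator is $-\Delta$. The cells are the finite elements.

**Example 7.1** (one equality, failure of Sard's theorem and of the multiplier bound). Let $\Omega=(0,1)$ and $F=u$, and use two equal piecewise affine elements. The state is $\eta(t)$ times the hat function, where
$$\eta'+12\eta=\tfrac32\bar u,\qquad\eta(0)=0,$$
and $\bar u(t)\in[-1,1]$ is the mean of the control over $\Omega$.

Fix $s\in\mathbb N$ and $\tau\in(2^{-1/(s+1)},1)$, and put $t_k:=\tau^{k-1}$. Take $\chi,\psi\in C_c^\infty(\tau,1)$ with $\chi\ge0$, $\int\chi=1$ and $\psi=1$ on $\operatorname{supp}\chi$. Put $\chi_k(t):=\chi(t/t_k)/t_k$. Let $h$ be smooth, even, and positive except for $h(0)=0$. Let it have a strict local minimum $h(1)=1$, and let $h(\xi)=2$ for $|\xi|\ge2$. For $\kappa,c>0$ define
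$$J_0=-c\sum_{k\ge1}2^{-k}\!\int_0^1\!\chi_k\,\eta\,dt,\qquad J_1=\sum_{k\ge1}2^{-k}\!\int_0^1\!\chi_k\,h\Big(\frac{\eta}{\kappa t_k}\Big)dt,$$
with the constraint $J_1=p$. These functionals have the required form, because $\int y\,dx=\eta/2$ and $y_x=\pm2\eta$. Their integrands are of class $C^s$, since $\sum2^{-k}t_k^{-s-1}<\infty$. Also $J_0=-c\int\mu\bar u\,dt$, where $\mu>0$ on $(0,\bar t)$, $\mu=0$ afterwards, and $\bar t:=\max\operatorname{supp}\chi$.

Write $p\in[0,1]$ as $\sum\omega_k2^{-k}$ with $\omega_k\in\{0,1\}$. For small $\kappa$, the function
$$\eta^p(t):=\kappa\sum_k\omega_kt_k\,\psi(t/t_k)$$
is the state of a control $r^p$ whose mean satisfies $|\bar u^p|\le1/2$. We have $J_1(r^p)=p$ and $DJ_1(r^p,\cdot)=0$, while $\delta_1-r^p$ is a descent direction for $J_0$. So, for every $p\in[0,1]$, the control $r^p$ is admissible and extremal but not normal.

It is even a local minimizer for the distance $\|\bar u-\bar u^p\|_\infty$. Indeed, $|\eta-\eta^p|\le\frac32t_k\|\bar u-\bar u^p\|_\infty$ on $\operatorname{supp}\chi_k$. For nearby controls, $J_1=p$ therefore forces $\eta=\eta^p$ wherever some $\chi_k$ is positive, and the cost is unchanged.

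Now run the algorithm of [1] from the control $r^0$, for which $\bar u=0$. Use the trial step $\zeta_0=1$, and take the convex combination itself in its Step 5. The first direction $\bar r$ has $\bar u=1$ on $(0,\bar t)$, where its state is $(1-e^{-12t})/8\ge t/9$. If $\kappa\le\tau/18$, then $J_1(\bar r)=2$ and $DJ_1(\bar r,\cdot)=0$.

Given the first penalty $M^1$ and tolerance $\beta^1$ of that algorithm, choose $c$ with
$$(1-\rho)\,c\int\mu\,dt>\max(2M^1,\beta^1).$$
The full step is then accepted, and $\bar r$ is stationary for all later penalties. For every $p\in[0,1]$ the limit is inadmissible, and the multipliers $M^l(2-p)$ are unbounded.

In contrast, our method with $r_0=r^0$, $r_1=\delta_1$ and $\Pi=[0,1]$ reaches every $p$. By Theorem 6.3 it yields a normal extremal for almost every $p$. Exceptional values do occur. For $p=0$, every admissible control has $DJ_1=0$ and is not stationary for $J_0$, so none is normal.

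**Example 7.2** (two equalities). Divide $D=[0,1]^3$ into 64 equal cubes. Let $S_j$ be the homothety mapping $D$ onto the cube of side $1/5$ concentric with the $j$-th of them. Let $\psi_j:\mathbb R^3\to[0,1]$ be smooth, equal to $1$ on $S_j(D)$, and supported in the interior of the $j$-th cube. Given $b_1,\dots,b_{64}\in\mathbb R^2$ and a diagonal matrix $\Theta$ with diagonal entries in $(0,1/5)$, put
$$\Psi(\xi):=\sum_{k\ge0}\Theta^k\sum_{j_0,\dots,j_k}b_{j_k}\,\psi_{j_k}\big((S_{j_0}\circ\dots\circ S_{j_{k-1}})^{-1}\xi\big).$$
For fixed $k$ the summands have disjoint supports and gradients of order $(5\|\Theta\|)^k$. So $\Psi$ is $C^1$ with compact support.

Let $Z$ be the Cantor set generated by the $S_j$. At the point of $Z$ with address $(j_0,j_1,\dots)$ we have $\Psi=\sum_k\Theta^kb_{j_k}$ and $D\Psi=0$. At any other point, $\Psi$ has the form
$$\sum_{i<k}\Theta^ib_{j_i}+\vartheta\,\Theta^kb_{j_k},\qquad0\le\vartheta\le1. \tag{7.1}$$
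Take $\Theta=I/8$, and let the $b_j$ be the points of $\{0,\frac18,\dots,\frac78\}^2$. Then $\Psi(Z)=[0,1]^2$, whereas the values (7.1) lie on countably many segments. For almost every $p\in[0,1]^2$, the set $\Psi^{-1}(p)$ is therefore nonempty and contained in $Z$.

Let $\Omega$ be a triangle, divided into seven triangles with three interior nodes $x_1,x_2,x_3$. These nodes span one element $E_0$, and each of them is the only interior vertex of some other element. Use piecewise affine elements, and let $F=\gamma(t)u$ with $\gamma(t):=\max(0,\frac12-t)$. The nodal values $\eta\in\mathbb R^3$ satisfy
$$\eta'+C\eta=\gamma(t)B\bar u,$$
where $\bar u(t)\in[-1,1]^7$ collects the means of the control on the elements, and $B$ has rank three.

The vector $\xi(r):=e^{Ct}\eta(t)$ does not depend on $t\ge1/2$. It is affine in $r$, and its range is a neighborhood of $0$. Choose $\kappa>0$ so that $\kappa D$ lies in the interior of this range.

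On $E_0$ we have $\eta_i=y+\nabla y\cdot(x_i-x)$, so $\xi(r)$ is a linear function of $(y,\nabla y)$ there. Integrating against a continuous weight of mass one supported in $E_0\times[\frac12,1]$, we obtain functionals satisfying (H2) and (H3), with
$$(J_1,J_2)=\Psi(\xi(r)/\kappa),\qquad J_0=\xi_1(r).$$
For almost every $p\in[0,1]^2$, the constraints $(J_1,J_2)=p$ can be satisfied. Every admissible control then has $DJ_1=DJ_2=0$. Since $\xi(r)$ is interior to the range, $J_0$ has a descent direction there. *No admissible control is normal.*

Hence neither Corollary 5.4 nor Theorem 6.3(ii) extends to $q_1=2$, whatever method is used. Larger values of $q_1$ are obtained by also prescribing the integrals of $u$ against weights supported in disjoint subintervals of $(\frac12,1)$.

**Example 7.3** (one equality, failure of calmness). In the previous construction take $\Theta=\operatorname{diag}(\frac18,\frac16)$. Let the $b_j$ run, with repetitions, through the vectors $(i/8,-c_i)$, $i=0,\dots,7$, where $c_0=7$ and $c_i=6$ otherwise. Put $(J_1,J_0)=\Psi(\xi(r)/\kappa)$, with the constraint $J_1=p$.

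The first coordinate of a value (7.1) is also attained on $Z$ with the same $j_0,\dots,j_{k-1}$. The second coordinate is then smaller, because $\sum_{i\ge0}6\cdot6^{-i}>7$. So, for irrational $p=\sum_{k\ge0}i_k8^{-k-1}$ in $(0,1)$, the optimal value is
$$-\sum_{k\ge0}c_{i_k}6^{-k}.$$
Replacing a nonzero digit $i_k$ by $0$ changes $p$ by less than $8^{-k}$ and lowers the optimal value by $6^{-k}$. The lower difference quotients of the value function are thus unbounded at every irrational $p\in(0,1)$. Calmness fails almost everywhere, so Corollary 5.4 cannot be deduced from it.

## 8. Conclusion

For a conditional descent method with memory, the boundedness hypothesis on the multipliers in [1, Theorem 5.1] is not needed. On a fixed mesh, or under refinement with (H3) and (H4), all accumulation points are admissible and extremal at every right-hand side that the method reaches. With at most one equality constraint, the method yields a normal extremal for almost every such right-hand side. With two equalities, a normal admissible control may fail to exist on a set of right-hand sides of positive measure.

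No rate of convergence is claimed. In the case of one equality, normality is proved only for the accumulation points of least cost. The example with two equalities is semi-discrete and has $C^1$ data, and we do not know whether it has a $C^\infty$ analogue.

## References

[1] B. Kokkinis, *An optimization method for semilinear parabolic relaxed constrained optimal control problems*, Fundam. J. Math. Appl., **3** (2020).

[2] J. Warga, *Optimal Control of Differential and Functional Equations*, Academic Press, New York, 1972.

[3] T. Roubíček, *Relaxation in Optimization Theory and Variational Calculus*, de Gruyter, Berlin, 1997.

[4] J. Warga, *Steepest descent with relaxed controls*, SIAM J. Control Optim., **15** (1977), 674–682.

[5] I. Chryssoverghi, A. Bacopoulos, B. Kokkinis, J. Coletsos, *Mixed Frank–Wolfe penalty method with applications to nonconvex optimal control problems*, J. Optim. Theory Appl., **94** (1997), 311–334.

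[6] I. Chryssoverghi, J. Coletsos, B. Kokkinis, *Discrete relaxed method for semilinear parabolic optimal control problems*, Control Cybernet., **28** (1999), 157–176.

[7] I. Chryssoverghi, J. Coletsos, J. Geiser, B. Kokkinis, *Discretization-optimization methods for nonlinear parabolic relaxed optimal control problems with state constraints*, preprint, Humboldt-Universität zu Berlin, 2006.

[8] C. Cartis, N. I. M. Gould, Ph. L. Toint, *On the complexity of finding first-order critical points in constrained nonlinear optimization*, Math. Program., **144** (2014), 93–106.

[9] Z. Jia, B. Grimmer, *First-order methods for nonsmooth nonconvex functional constrained optimization with or without Slater points*, arXiv:2212.00927.

[10] D. Li, J. Milz, *A feasible-direction-type method for nonconvex optimization with infeasible starts*, arXiv:2610.38842.

[11] J. E. Spingarn, R. T. Rockafellar, *The generic nature of optimality conditions in nonlinear programming*, Math. Oper. Res., **4** (1979), 425–430.

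[12] J. Bolte, A. Hochart, E. Pauwels, *Qualification conditions in semialgebraic programming*, SIAM J. Optim., **28** (2018), 1867–1891.

[13] F. H. Clarke, *A new approach to Lagrange multipliers*, Math. Oper. Res., **1** (1976), 165–174.

[14] J. V. Burke, *Calmness and exact penalization*, SIAM J. Control Optim., **29** (1991), 493–497.

[15] M. Struwe, *The existence of surfaces of constant mean curvature with free boundaries*, Acta Math., **160** (1988), 19–64.

[16] S. Saks, *Theory of the Integral*, 2nd ed., Warsaw–Lwów, 1937.

[17] D. Q. Mayne, E. Polak, *An exact penalty function algorithm for optimal control problems with control and terminal equality constraints, Part 1*, J. Optim. Theory Appl., **32** (1980), 211–246.

[18] Z. Lu, Y. Zhang, *An augmented Lagrangian approach for sparse principal component analysis*, Math. Program., **135** (2012), 149–193.

[19] M. Lapucci, P. Mansueto, D. Pucci, *Effective front-descent algorithms with convergence guarantees*, arXiv:2405.08450.

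[20] I. Kupka, *Counterexample to the Morse–Sard theorem in the case of infinite-dimensional manifolds*, Proc. Amer. Math. Soc., **16** (1965), 954–957.

[21] R. Kaufman, *A singular map of a cube onto a square*, J. Differential Geom., **14** (1979), 593–594.

[22] V. V. Chepyzhov, M. I. Vishik, *Attractors for Equations of Mathematical Physics*, Amer. Math. Soc., Providence, 2002.
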